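# A Gaussian Smoothing Method for Sparse and Low-Rank Corrections over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to move a standard Gaussian point of a Euclidean Jordan algebra into a prescribed set $M$ by a correction of small rank. Let the algebra have dimension $N$ and $m$ simple factors, and let $M$ have Gaussian measure $p>0$. For closed convex $M$, we construct a feasible correction of expected rank $O(\sqrt{m\log(2N)\log(e/p)})$. The method takes polynomial time in real arithmetic when $M$ is given by a membership test with inner and outer balls. Thus the number of constraints in the Barvinok–Pataki bound is replaced by $\log(e/p)$, at the price of a logarithmic factor. On orthants and products of equal semidefinite cones, the bound is optimal up to logarithms. For nonconvex measurable $M$, such as a set of controls defined by a generalized equation, the method gives an approximately feasible correction. Its number of membership tests is then polynomial in $N$, $1/p$ and the number of accurate digits, with probability $0.9$. We also give a convex instance on $r\times r$ matrices where $\ell_1$ (trace norm) minimization returns rank $\Omega(r^{1/3})$ with probability at least $1/3$, while the new method has expected rank $O(\sqrt{\log r})$.

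**Keywords:** sparse program; symmetric cone; inverse optimization; rank reduction; Gaussian smoothing

**MSC:** 90C22; 90C25; 65K05; 68W20

## 1. Introduction

Sparse programs with equilibrium constraints look for a small intervention that produces an acceptable equilibrium. Cheng and Tang [1] treat such programs over symmetric cones by smoothing an $\ell_1$ penalty, and apply their method to an inverse linear program with random data. This leaves two questions: how sparse can the intervention be, and can that sparsity be reached efficiently? We address them for the problem

$$(P)\qquad \min_{x,y}\ \operatorname{rank}(x-x^0)\quad\text{s.t.}\quad 0\in\phi(x,y)+\mathcal N_{\Gamma(x,y)}(y),\quad f(x,y)\le f_0 .$$

Here $\mathcal N$ is the normal cone, $\Gamma(x,y)$ is defined by symmetric cone constraints, and $x^0$ is a nominal control. Let $M$ be the set of controls $x$ for which the constraints have a solution $y$. Only $M$ enters our analysis.

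The control lies in a Euclidean Jordan algebra $\mathcal J$ with cone of squares $\mathcal K$, identity $\mathbf e$, inner product $\langle x,x'\rangle=\operatorname{tr}(x\circ x')$ and norm $|\cdot|$; see [2]. We write $N=\dim\mathcal J$, and $m$ for the number of simple factors. The rank of an element is the number of its nonzero eigenvalues. It is subadditive, and it is at most $\min\{N,\sqrt{2mN}\}$. The norms $\|x\|_1$ and $\|x\|_\infty$ are those of the vector of eigenvalues. For $\mathcal J=\mathbb R^N$ we have $m=N$, and the rank counts nonzero coordinates. For the algebra $\mathbb S^r$ of real symmetric matrices we have $m=1$.

**Assumption 1.** The point $x^0$ is standard Gaussian in $\mathcal J$. The set $M$ is a measurable subset of an affine subspace of codimension $q\ge0$, and has positive Lebesgue measure $dz$ in that subspace.

We define

$$p=(2\pi)^{-(N-q)/2}\int_M e^{-|z|^2/2}\,dz\in(0,1],\qquad H=\log(1/p).$$

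**Remark 1.** For $q=0$, $p$ is the probability that no correction is needed. Every nonempty closed convex set satisfies the assumption in its affine hull. A nominal point with law $N(\bar x,\sigma^2I)$ reduces to the standard case by translation and scaling, which preserve the rank of a correction.

Existing guarantees for $\ell_1$ and trace norm minimization [3,4] concern the recovery of a sparse signal from suitable linear measurements. Ahuja and Orlin [5] solve inverse linear programs under the $\ell_1$ norm, which measures the size of a correction and not its support. Barvinok [6] and Pataki [7] obtain rank $O(\sqrt k)$ under $k$ linear constraints. This gives no information for curved sets or for very many inequalities. The random rank reduction of So, Ye and Zhang [8] needs smaller rank but distorts the constraints.

The closest algorithmic result is that of Etesami, Mahloujifar and Mahmoody [9]. They move a random point of an $n$-fold product space into any set of measure $p$ by changing $O(\sqrt{n\log(e/p)})$ coordinates, in time polynomial in $n$ and $1/p$. Applied row by row in $\mathbb S^r$, this gives rank $O(\sqrt{r\log(e/p)})$. The scale $\sqrt r$, up to logarithms, also appears in the concentration inequalities based on rank in [10,11].

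Under Assumption 1, we prove the following results. Throughout, $C$ and $c$ denote positive absolute constants.

1. For closed convex $M$, we construct $x\in M$ with
$$\mathbb E\operatorname{rank}(x-x^0)\le C\sqrt{m\log(2N)\,\bigl(1+H+q\log(2N)\bigr)}.\tag{1}$$
Given the affine hull, a membership test, and inner and outer balls, the construction takes polynomial time, even if $p$ is exponentially small (Theorem 3 and Corollary 2).
2. Without convexity, $L$ stages of the method give (1) with $L$ in place of $\log(2N)$. The feasibility error decays exponentially in $L$. This version uses samples from Gaussian laws restricted to $M$, which for $q=0$ can be obtained by rejection (Theorem 2 and Corollary 1).
3. For $q=0$ and $\mathcal J=(\mathbb S^r)^m$, bound (1) is optimal up to logarithms in the range $H\le cN$. On $\mathbb S^r$, $\ell_1$ minimization can miss it by a power of $r$ (Propositions 1 and 2).

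For convex sets with interior in $\mathbb S^r$, the factor $\sqrt r$ thus becomes $\sqrt{\log r}$. The range in which the bound is nontrivial grows from $H\lesssim r$ to $H\lesssim r^2/\log r$. Running times refer to real arithmetic, with Gaussian sampling and spectral decomposition as basic operations.

The method steers a Gaussian random walk into $M$, following Föllmer's construction as developed by Lehec [12]. At each scale, the steering is rounded to a random element of small rank. The rounding error can have a large norm. However, it changes the law of the *next* Gaussian increment only slightly in relative entropy, so it can be absorbed into that increment.

Section 2 constructs the rounding. Section 3 presents the smoothing method, and Section 4 obtains exact feasibility for convex sets. Section 5 contains the inverse linear program and the lower bounds.

## 2. Low-Rank Perturbation

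We write $D(\cdot\|\cdot)$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Applied to random variables, both refer to their laws. The letter $Z$ denotes an independent standard Gaussian element. Besides the chain rule, data processing and joint convexity of $D$, we use

$$D(X\|a+\sqrt vZ)\ge\frac{|\mathbb EX-a|^2}{2v},\qquad W_2(X,Z)^2\le2D(X\|Z).\tag{2}$$

The second inequality is Talagrand's [13].

Let $w\in\mathcal K$ belong to one simple factor, with $|w|=1$. We define a random element $R(w)$ as follows. If the factor has rank at most three, put $R(w)=w$. Otherwise, by the classification in [2], the factor consists of real, complex or quaternionic Hermitian matrices. Write $w=\sum_i w_if_if_i^*$ with orthonormal $f_i$, draw independent uniform signs $\varepsilon_i$, and put

$$R(w)=gg^*,\qquad g=\sum_i\varepsilon_i\sqrt{w_i}\,f_i .$$

In both cases $\mathbb ER=w$ and $\operatorname{rank}R\le3$. For an independent copy $R'$, the product $\langle R,R'\rangle$ equals $1$ or $(\sum_iw_i\varepsilon_i\varepsilon_i')^2$. Since $\sum_iw_i^2=1$, comparison with Gaussian moments gives

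$$|\mathbb ER^{\otimes d}|^2=\mathbb E\langle R,R'\rangle^d\le(2d-1)!!\le2^dd!\qquad(d\ge0).\tag{3}$$

The next lemma is a centered version of the second moment calculation used for spiked random matrices [14].

**Lemma 1.** *Let $\beta$ be an independent Bernoulli variable with mean $t$, and let $V=\beta R(w)-tw$. For $0\le\lambda\le1/4$,*
$$W_2(\lambda V+Z,Z)\le32t\lambda^2 .$$

**Proof.** The variable $V$ is bounded and has mean zero. Hence the $\chi^2$ divergence of $\lambda V+Z$ from $Z$ is

$$\chi^2=\mathbb Ee^{\lambda^2\langle V,V'\rangle}-1=\sum_{d\ge2}\frac{\lambda^{2d}}{d!}\,|\mathbb EV^{\otimes d}|^2,$$

where $V'$ is an independent copy. We have

$$\mathbb EV^{\otimes d}=(1-t)(-t)^dw^{\otimes d}+t\,\mathbb E(R-tw)^{\otimes d}.$$

The last expectation expands into $2^d$ terms. By (3), each has norm at most $\sqrt{2^dd!}$. Thus $|\mathbb EV^{\otimes d}|\le2t\sqrt{8^dd!}$, and

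$$\chi^2\le4t^2\sum_{d\ge2}(8\lambda^2)^d\le512\,t^2\lambda^4 .$$

Now use $D\le\chi^2$ and (2). $\square$

**Theorem 1.** *For every $u\in\mathcal J$, one can sample in polynomial time a random element $\mathcal R(u)$ with*
$$\mathbb E\operatorname{rank}\mathcal R(u)\le C\sqrt m\,|u|,\qquad D\bigl(Z+\mathcal R(u)-u\,\big\|\,Z\bigr)\le\frac{|u|^2}{400}.$$

**Proof.** Put $\eta=1/1280$. First let $a\in\mathcal K$ belong to one simple factor. If $a=0$ or $|a|>\eta N$, set $\mathcal R(a)=a$. Otherwise let $k=\lceil|a|/\eta\rceil\le N$ and $t=|a|/(k\eta)$. Define $\mathcal R(a)$ as the sum of $k$ independent copies of $\eta\beta R(a/|a|)$, where $\beta$ is Bernoulli with mean $t$. In all cases,
$$\mathbb E\operatorname{rank}\mathcal R(a)\le3|a|/\eta .$$

Adding a common independent variable does not increase $W_2$. By the triangle inequality, $W_2(V+Z,Z)$ is therefore subadditive over independent summands $V$. Lemma 1 with $\lambda=\sqrt2\eta$ gives

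$$W_2\bigl(\sqrt2(\mathcal R(a)-a)+Z,\,Z\bigr)\le64\eta|a| .$$

For general $u$, write its component in factor $b$ as $u_b^+-u_b^-$, the difference of its positive and negative parts. Round these parts independently and put $\mathcal R(u)=\sum_b(\mathcal R(u_b^+)-\mathcal R(u_b^-))$. Since $|u_b^+|+|u_b^-|\le\sqrt2|u_b|$ and $\sum_b|u_b|\le\sqrt m|u|$, the rank bound follows.

Let $V=\mathcal R(u)-u$. Coupling the simple factors independently gives

$$W_2\bigl(V+Z/\sqrt2,\,Z/\sqrt2\bigr)^2\le\frac12\sum_b\bigl(64\sqrt2\,\eta|u_b|\bigr)^2=\frac{|u|^2}{400}.$$

Add an independent Gaussian with covariance $I/2$ to both variables. Two Gaussian laws with this covariance and with means $a,a'$ have relative entropy $|a-a'|^2$. Joint convexity, applied to an optimal coupling, proves the entropy bound. $\square$

## 3. Gaussian Smoothing Method

For $x\in\mathcal J$ and $v>0$, define

$$\psi(x,v)=-\log\Bigl[(2\pi v)^{-(N-q)/2}\int_Me^{-|z-x|^2/(2v)}\,dz\Bigr]\ \ge0 .$$

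Let $\nu_{x,v}$ be the probability measure on $M$ with density proportional to the integrand. A *sampling call* returns an independent point with law $\nu_{x,v}$. This is the restricted Gaussian oracle of [15]. Its implementation is treated in Corollaries 1 and 2.

If $z\sim\nu_{x,v}$ and $\omega=(z-x)/\sqrt v$, integration over the whole affine subspace gives

$$\mathbb Ee^{|\omega|^2/4}\le e^{\psi(x,v)}2^{N/2},\qquad\text{and hence}\qquad\mathbb E|\omega|^2\le4\psi(x,v)+2N.\tag{4}$$

We also need a way to split an element $\zeta$ with weights $\alpha_1,\dots,\alpha_k$ satisfying $\sum_i\alpha_i^2=1$. Draw independent standard Gaussian elements $g_i$ and put

$$\xi_i=g_i+\alpha_i\Bigl(\zeta-\sum_l\alpha_lg_l\Bigr).$$

Then $\sum_i\alpha_i\xi_i=\zeta$. If $\zeta$ is standard Gaussian, the $\xi_i$ are independent and standard Gaussian.

Fix an integer $L\ge1$ and set

$$T=NL,\qquad n=TL,\qquad\kappa=e^{-1/T},\qquad\delta=1-\kappa,\qquad v_i=\kappa^{i-1}\quad(0\le i\le n).$$

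For $1\le j\le L$, let $I_j=\{(j-1)T+1,\dots,jT\}$ and

$$\rho_j^2=\sum_{i\in I_j}\delta v_i=e^{1-j}(1-e^{-1}).$$

With $\rho_{L+1}^2=e^{-L}$, we have $\sum_{j=1}^{L+1}\rho_j^2=1$.

**Algorithm 1: Gaussian smoothing with low-rank rounding.**

*Step 0.* Split $x^0=\sum_{j=1}^{L+1}\rho_jZ_j$. Set $x_0=u_0=\Delta_0=0$ and $j=1$.

*Step 1.* Put $\zeta_j=Z_j+(\Delta_{j-1}-u_{j-1})/\rho_j$. Split it so that $\rho_j\zeta_j=\sum_{i\in I_j}\sqrt{\delta v_i}\,\xi_i$.

*Step 2.* For $i\in I_j$ in increasing order, sample $z_i\sim\nu_{x_{i-1},v_{i-1}}$ and set
$$x_i=x_{i-1}+\delta(z_i-x_{i-1})+\sqrt{\delta v_i}\,\xi_i .\tag{5}$$
Put $u_j=\sum_{i\in I_j}\delta(z_i-x_{i-1})$.

*Step 3.* If $j<L$, draw $\Delta_j=\rho_{j+1}\mathcal R(u_j/\rho_{j+1})$, increase $j$ by one, and go to Step 1.

*Step 4.* Return $\tilde x=x^0+\sum_{j<L}\Delta_j$ and a sample $z\sim\nu_{x_n,v_n}$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 makes $NL^2+1$ sampling calls and $\operatorname{poly}(N,L)$ further operations. It returns $\tilde x\in\mathcal J$ and $z\in M$ such that*
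$$\mathbb E\operatorname{rank}(\tilde x-x^0)\le C\sqrt{mL(1+H+qL)},\qquad\mathbb E|\tilde x-z|^2\le Ce^{-L}(N+H+qL).$$

**Proof.** Write $\psi_i=\psi(x_i,v_i)$. Since $v_0=e^{1/T}$, we have $\psi_0\le H+N/(2T)$. Put
$$B=H+\tfrac12+\tfrac12qL .$$

We compare three laws:

- $\mathsf Q$ is the law of $(z_i,\xi_i)_{i\le n}$ in the algorithm. Expectations refer to the algorithm.
- $\mathsf P$ is the law of the same sequence when (5) is run with independent standard Gaussian $\xi_i$.
- $\mathsf W$ is the law of the walk $(x_i)$ with $x_0=0$ and independent increments $N(0,\delta v_{i-1}I)$.

Let $D_j$ be the relative entropy of $\mathsf Q$ with respect to $\mathsf P$ on the first $jT$ steps. Put
$$S_j=\sum_{l\le j}\mathbb E|u_l|^2/\rho_l^2,\qquad S_0=0 .$$
We show by induction on $j$ that $S_j\le96B+24$. Fix $j\le L$ and assume this bound for $j-1$.

*The cost of rounding.* Let $2\le l\le j$, and condition on $(z_i,\xi_i)_{i\le(l-1)T}$. This determines $u_{l-1}$ and $x_{(l-1)T}$. The element $Z_l$ and the randomness used to draw $\Delta_{l-1}$ are independent of this history and of each other. By Theorem 1, the conditional law of $\zeta_l$ has relative entropy at most $|u_{l-1}|^2/(400\rho_l^2)$ with respect to the standard Gaussian.

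The block $(z_i,\xi_i)_{i\in I_l}$ is obtained from $\zeta_l$ by a Markov kernel. With a standard Gaussian input, that kernel produces the conditional law of the block under $\mathsf P$. Also, $\zeta_1=Z_1$ and $\rho_{l-1}^2=e\rho_l^2$. Data processing and the chain rule give

$$D_j\le\frac e{400}S_{j-1}\le\frac{S_{j-1}}{144}<\infty.\tag{6}$$

*Comparison with the free walk.* Let $\varphi_v$ be the density of $N(0,vI)$ on $\mathcal J$, and put

$$h_i(x)=\int_M\varphi_{v_i}(z-x)\,dz=(2\pi v_i)^{-q/2}e^{-\psi(x,v_i)} .$$

Completing the square gives

$$\varphi_v(z-x)\,\varphi_{\delta\kappa v}\bigl(x'-x-\delta(z-x)\bigr)=\varphi_{\delta v}(x'-x)\,\varphi_{\kappa v}(z-x').$$

Integrate over $z\in M$ with $v=v_{i-1}$. It follows that, under $\mathsf P$, the sequence $(x_i)$ is a Markov chain with transition density
$$\varphi_{\delta v_{i-1}}(x'-x)\,h_i(x')/h_{i-1}(x).$$
Let a superscript $i$ denote the law of $(x_1,\dots,x_i)$. Multiplying the transition densities yields
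$$\log\frac{d\mathsf P^i}{d\mathsf W^i}=\psi_0-\psi_i+\frac{qi}{2T}.$$
Consequently, for $i\le jT$,

$$\mathbb E\psi_i+D(\mathsf Q^i\|\mathsf W^i)=\psi_0+\frac{qi}{2T}+D(\mathsf Q^i\|\mathsf P^i)\le B+D_j .\tag{7}$$

Both terms on the left are nonnegative.

*The cost of steering.* For $i\le jT$, define

$$\omega_i=\frac{z_i-x_{i-1}}{\sqrt{v_{i-1}}},\qquad b_i=\mathbb E[\omega_i\mid x_{i-1}],\qquad a_i=\mathbb E[\xi_i\mid x_0,\dots,x_{i-1}].$$

Since each $z_i$ is freshly sampled, the variables $\omega_i-b_i$ are martingale differences for the filtration generated by $(z_i,\xi_i)$. By (4) and (7),

$$\mathbb E|\omega_i|^2\le4B+4D_j+2N.\tag{8}$$

Under $\mathsf P$, each $\xi_i$ is standard Gaussian given the past. The chain rule, (2) and Jensen's inequality therefore give
$$\sum_{i\le jT}\mathbb E|a_i|^2\le2D_j .$$
Under $\mathsf Q$, the conditional mean of $x_i-x_{i-1}$ given $x_0,\dots,x_{i-1}$ is $\sqrt{\delta v_{i-1}}\,(\sqrt\delta\,b_i+\sqrt\kappa\,a_i)$. Applying the chain rule and (2) to $D(\mathsf Q^{jT}\|\mathsf W^{jT})$, and using (7), we get
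$$\sum_{i\le jT}\mathbb E\bigl|\sqrt\delta\,b_i+\sqrt\kappa\,a_i\bigr|^2\le2(B+D_j).$$
These two estimates imply

$$\sum_{i\le jT}\delta\,\mathbb E|b_i|^2\le4B+8D_j.\tag{9}$$

Now write

$$u_l=\sum_{i\in I_l}\delta\sqrt{v_{i-1}}\,b_i+\sum_{i\in I_l}\delta\sqrt{v_{i-1}}\,(\omega_i-b_i).$$

Apply the Cauchy–Schwarz inequality to the first sum, and orthogonality and (8) to the second. Since $\sum_{i\in I_l}\delta v_{i-1}=\rho_l^2/\kappa$, we obtain

$$\frac{\mathbb E|u_l|^2}{\rho_l^2}\le\frac2\kappa\Bigl[\sum_{i\in I_l}\delta\,\mathbb E|b_i|^2+\delta(4B+4D_j+2N)\Bigr]\qquad(l\le j).$$

Sum over $l$, and use $2/\kappa<6$, $L\delta\le1/N$, (9) and (6). This gives

$$S_j\le48B+12+72D_j\le48B+12+\tfrac12S_{j-1},$$

which completes the induction. In particular,

$$S_L\le96B+24,\qquad D_L\le B+1.\tag{10}$$

*The output.* By Theorem 1 and the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{rank}(\tilde x-x^0)\le C\sqrt m\sum_{j<L}\frac{\mathbb E|u_j|}{\rho_{j+1}}\le C\sqrt{mLS_L}.$$

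Together with (10), this proves the first claim. Summing (5) gives

$$x_n=\sum_{j\le L}(\rho_j\zeta_j+u_j)=\tilde x-\rho_{L+1}Z_{L+1}+u_L .$$

Thus $z-\tilde x=(z-x_n)+u_L-\rho_{L+1}Z_{L+1}$. By (4), (7) and (10), each of the three terms has second moment at most $Ce^{-L}(N+B)$. $\square$

For problem $(P)$, the algorithm can be run with any routine that decides whether a given control is admissible.

**Corollary 1.** *Let Assumption 1 hold with $q=0$. Implement each sampling call by drawing from $N(x,vI)$ until a point of $M$ appears. Then Theorem 2 applies, and with probability at least $0.9$ the algorithm makes at most $CNL^2(e/p)^C$ membership tests.*

**Proof.** Rejection sampling is exact, and a call at $(x,v)$ uses $e^{\psi(x,v)}$ tests on average. Under $\mathsf P$, the sequence $e^{\psi_i-\psi_0}=d\mathsf W^i/d\mathsf P^i$ is a nonnegative martingale with mean one. Hence the event $A=\{\max_i\psi_i\ge\psi_0+t\}$ has $\mathsf P(A)\le e^{-t}$.

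Data processing for the indicator of $A$ gives $\mathsf Q(A)\le(D_L+\log2)/t$. By (10), this is at most $1/20$ for $t=20(B+2)$. The calls with $\psi_i<\psi_0+t$ use at most $(n+1)e^{\psi_0+t}$ tests in expectation. Markov's inequality completes the proof. $\square$

## 4. Exact Feasibility for Convex Problems

A convex set may be exponentially thin in some directions. Increasing $L$ until the error falls below this width would weaken the rank bound. However, there are only $O(q+H)$ thin directions, and they can be treated as linear equations. For this we use the rank reduction of Barvinok and Pataki [6,7] in the following form.

**Lemma 2.** *Let $E\subset\mathcal J$ be a subspace of codimension $h$, and let $d\in\mathcal J$. In polynomial time one can find $d'\in d+E$ with $|d'|\le\sqrt N|d|$ and $\operatorname{rank}d'\le2\sqrt{mh}$.*

**Proof.** Start with the positive and negative parts $a,b$ of $d$. Let $\mathcal J_a$ and $\mathcal J_b$ be the spans of the smallest faces of $\mathcal K$ containing $a$ and $b$.

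If $\dim\mathcal J_a+\dim\mathcal J_b>h$, choose a nonzero pair $(a',b')\in\mathcal J_a\times\mathcal J_b$ with $a'-b'\in E$. After a change of sign, $\operatorname{tr}(a'+b')\le0$, so $(a',b')\notin\mathcal K\times\mathcal K$. Move $(a,b)$ in this direction as far as $\mathcal K\times\mathcal K$ allows. The step length is found by spectral decomposition. The move lowers $\operatorname{rank}a+\operatorname{rank}b$, preserves $a-b$ modulo $E$, and does not increase $\operatorname{tr}(a+b)$.

After at most $N$ moves, $\dim\mathcal J_a+\dim\mathcal J_b\le h$. In a simple factor, a face of rank $k$ has dimension at least $k^2/2$. The Cauchy–Schwarz inequality over the $2m$ components of $(a,b)$ gives $\operatorname{rank}a+\operatorname{rank}b\le2\sqrt{mh}$. Take $d'=a-b$. Then $|d'|\le\operatorname{tr}(a+b)\le\|d\|_1\le\sqrt N|d|$. $\square$

**Algorithm 2: Exact correction for a convex set.**

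*Step 0.* Sample $g_i,g_i'\sim\nu_{0,1}$ independently for $1\le i\le N^2$. Compute
$$\bar g=\frac1{2N^2}\sum_i(g_i+g_i'),\qquad\widehat\Sigma=\frac1{2N^2}\sum_i(g_i-g_i')\otimes(g_i-g_i').$$
Let $E$ be the span of the eigenvectors of $\widehat\Sigma$ with eigenvalues at least $1/4$.

*Step 1.* Put $\theta=1/(2N)$ and $M'=(1-\theta)M+\theta\bar g$. Run Algorithm 1 for $M'$ with $L=\lceil8\log(2N)\rceil$, obtaining $\tilde x$ and $z\in M'$.

*Step 2.* Apply Lemma 2 to $E$ and $d=z-\tilde x$. If $|d'-d|\le1/(6N^2)$, return $x=\tilde x+d'$. Otherwise return $x=z$.

Since $M'$ is a homothetic copy of $M$, a sampling call for $M'$ is one sampling call for $M$ followed by the homothety.

**Theorem 3.** *Let $M$ be nonempty, closed and convex, with affine hull of codimension $q$, and let $x^0$ be standard Gaussian. Algorithm 2 makes $O(N^2)$ sampling calls and $\operatorname{poly}(N)$ further operations. It always returns a point $x\in M$, and*
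$$\mathbb E\operatorname{rank}(x-x^0)\le C\sqrt{m\log(2N)\,\bigl(1+H+q\log(2N)\bigr)}.$$

**Proof.** By convexity, $M$ contains
$$\bar g+\frac1{2N^2}\sum_i\alpha_i(g_i-g_i')$$
whenever all $|\alpha_i|\le1$. Restricting to $\sum_i\alpha_i^2\le1$ gives an ellipsoid whose squared semiaxes are the eigenvalues of $\widehat\Sigma/(2N^2)$. Hence $\bar g+w\in M$ for all $w\in E$ with $|w|\le1/(3N)$. Therefore

$$M'+\{w\in E:|w|\le1/(6N^2)\}\subset M .$$

Since $\tilde x+d'=z+(d'-d)$, both possible outputs lie in $M$.

Every rank is at most $\sqrt{2mN}$, so we may assume $H\le N$. Then (4) gives $\mathbb E|g_1|^2\le6N$ and $\mathbb E|g_1|^4\le CN^2$.

We next bound $h=\operatorname{codim}E$. Let $\Sigma$ be the covariance of $\nu_{0,1}$, and let $\lambda_1,\dots,\lambda_{N-q}$ be its eigenvalues along the affine hull. The density of $\nu_{0,1}$ with respect to the standard Gaussian conditioned on that hull is at most $e^H$. Since Gaussians maximize entropy for a given covariance,

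$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le H .$$

Thus at most $q+11H$ eigenvalues of $\Sigma$ are below $1/2$. The estimator $\widehat\Sigma$ is unbiased, and the fourth moment bound gives $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le C$. By the Hoffman–Wielandt inequality,

$$\mathbb Eh\le q+11H+16\,\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le q+11H+C .$$

Let $H'$ be the value of $H$ for $M'$. Changing variables and using $|(1-\theta)g+\theta\bar g|^2\le|g|^2+\theta|\bar g|^2$, we find

$$H'\le H-N\log(1-\theta)+\tfrac12\theta|\bar g|^2,\qquad\text{so}\qquad\mathbb EH'\le H+3 .$$

Step 0 is independent of $x^0$, so Theorem 2 applies conditionally on it. In particular,
$$\mathbb E|d|^2\le CN^{-8}(N+qL)\le CN^{-6}.$$
Since $|d'-d|\le2\sqrt N|d|$, the test in Step 2 fails with probability at most $144N^5\,\mathbb E|d|^2\le C/N$. This event contributes at most $C$ to the expected rank. Theorem 2, Lemma 2 and Jensen's inequality now give

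$$\mathbb E\operatorname{rank}(x-x^0)\le C\sqrt{mL(1+H+qL)}+2\sqrt{m\,\mathbb Eh}+C .$$

This is the required bound. $\square$

To implement the sampling calls, we use the polynomial-time sampling theorem for log-concave functions of Lovász and Vempala [16], in the following special case. Let a convex body of dimension at most $N$ be given by a membership test. Suppose it contains a known ball of radius $r_0\le1$ and lies within distance $R_0\ge1$ of the origin. Then $N(x,vI)$, conditioned on the body, can be sampled within total variation distance $\epsilon$. The time is polynomial in $N$, $\log(R_0/r_0)$, $\log(2+|x|)$, $|\log v|$ and $\log(1/\epsilon)$.

**Corollary 2.** *In Theorem 3, suppose that the affine hull of $M$ is known, and that within it $M$ is given by a membership test and radii $r_0,R_0$ as above. Then a point $x\in M$ satisfying (1) can be computed with $\operatorname{poly}(N,\log(R_0/r_0))$ operations and membership tests.*

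**Proof.** All variances in Algorithm 2 satisfy $|\log v|\le C\log(2N)$. The inner and outer balls give $H'\le CR_0^2+CN\log(2N/r_0)$. By (4), (7) and (10), the second moments of the centers of the sampling calls are bounded by a polynomial in $N$ and $R_0/r_0$. With probability at least $1-1/N$, all centers therefore stay below another such polynomial. If one exceeds it, stop and return a known point of $M$.

Project each center onto the affine hull, which does not change $\nu_{x,v}$. Use the approximate sampler with $\epsilon=c/N^3$. The approximate and exact runs can be coupled to agree with probability at least $1-1/N$. These changes increase the expected rank by at most two. The proof of feasibility uses only that the samples lie in $M$, so it remains valid. $\square$

## 5. Examples

### 5.1. The Inverse Linear Program

Let $F\subset\mathcal J$ be the feasible set of a linear program over a symmetric cone, and let $y^0\in F$. Given a tolerance $\tau\ge0$ and a closed convex set $\mathcal C$ of allowed cost vectors, consider

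$$(ILP)\qquad\min_{x\in\mathcal C}\ \operatorname{rank}(x-x^0)\quad\text{s.t.}\quad\langle x,y^0\rangle\le\inf_{y\in F}\langle x,y\rangle+\tau .$$

For $\mathcal J=\mathcal C=\mathbb R^N$, polyhedral $F$ and $\tau=0$, its $\ell_1$ relaxation is the example in [1].

The feasible set $M$ of $(ILP)$ is closed and convex. Membership is tested by checking $x\in\mathcal C$ and solving one forward problem. Theorem 3 applies whenever $M$ is nonempty.

For instance, let $\mathcal J=\mathbb S^r$, and suppose that a standard Gaussian cost is allowed and makes $y^0$ $\tau$-optimal with probability $p>0$. Algorithm 2 then repairs a Gaussian cost by a change of expected rank $O(\sqrt{\log(2r)\log(e/p)})$. This holds however many constraints define $F$ and $\mathcal C$.

### 5.2. Optimality of the Rank Bound

**Proposition 1.** *Let $\mathcal J=(\mathbb S^r)^m$ and $1\le s\le r\sqrt m$. There is a convex body $M$ with $q=0$ and $H\le3s^2$ such that, with probability at least $0.4$ over the standard Gaussian $x^0$,*
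$$\min_{x\in M}\operatorname{rank}(x-x^0)\ge c\,s\sqrt{\frac m{1+(\log m)/r}} .$$

**Proof.** Put $R=\sqrt{2r}+\sqrt{2\log(20m)}$. In each factor, the expected largest eigenvalue of $Z$ is at most $\sqrt{2r}$; see [17]. Gaussian concentration and a union bound give $\Pr(\|Z\|_\infty>R)\le0.1$. Let $t=s/\sqrt{mr}\le R$ and

$$M=t\mathbf e+\{x:\|x\|_\infty\le R,\ \operatorname{tr}x\ge0\}.$$

The variable $g=\operatorname{tr}Z/\sqrt{mr}$ is standard normal. Translating the Gaussian measure, we obtain

$$p\ge e^{-s^2/2-s}\Pr(0\le g\le1,\ \|Z\|_\infty\le R)\ge0.24\,e^{-s^2/2-s}\ge e^{-3s^2}.$$

With probability at least $0.4$, we have $\operatorname{tr}x^0\le0$ and $\|x^0\|_\infty\le R$. Every $x\in M$ then satisfies
$$s\sqrt{mr}\le\operatorname{tr}(x-x^0)\le3R\operatorname{rank}(x-x^0).\qquad\square$$

### 5.3. Comparison with the $\ell_1$ Relaxation

**Proposition 2.** *For every sufficiently large $r$, there is a Euclidean ball $M\subset\mathbb S^r$ with $p\ge1/3$ and the following property. With probability at least $1/3$ over the standard Gaussian $x^0$, every minimizer of $\|d\|_1$ subject to $x^0+d\in M$ has rank at least $cr^{1/3}$.*

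**Proof.** Let $P$ be an orthogonal projector of rank $k$, and put $a=\mathbf e+P$. The sets
$$M_\epsilon=\{x:\langle a,x\rangle\ge\epsilon|x|^2\}$$
are balls, and their Gaussian measure tends to $1/2$ as $\epsilon\downarrow0$.

Put $t=-\langle a,x^0\rangle/2$ and $X=Px^0P$. The variable $t$ is centered Gaussian with variance at least $r/4$, and $\mathbb E\|X\|_\infty\le C\sqrt k$. Take $k=\lfloor c'r^{1/3}\rfloor$ with a small absolute constant $c'>0$. Then $t>2k\|X\|_\infty$ with probability at least $0.4$. Fix $x^0$ in this event, and define

$$d^*=\frac{t+\operatorname{tr}X}k\,P-X .$$

This matrix is positive semidefinite and has rank $k$. It is the unique minimizer of $|x^0+d|^2$ subject to $d=PdP$ and $\operatorname{tr}d=t$.

Let $d_\epsilon$ be any $\ell_1$ minimizer for $M_\epsilon$, and let $\Lambda>|x^0+d^*|^2$. For small $\epsilon$, the correction $d^*+\epsilon\Lambda P/(2k)$ is feasible. Hence

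$$2t+\epsilon|x^0+d_\epsilon|^2\le\langle a,d_\epsilon\rangle\le2\|d_\epsilon\|_1\le2t+\epsilon\Lambda .$$

The family $d_\epsilon$ is thus bounded, and every cluster point $d$ satisfies $\langle a,d\rangle=2\|d\|_1=2t$. This forces $d\succeq0$, $d=PdP$ and $\operatorname{tr}d=t$. Since $\Lambda$ was arbitrary, also $|x^0+d|\le|x^0+d^*|$. Therefore $d=d^*$.

Rank is lower semicontinuous, so all minimizers have rank at least $k$ once $\epsilon$ is small. By Fatou's lemma, one sufficiently small $\epsilon$ works with probability at least $1/3$. $\square$

On the same instance, Theorem 3 gives expected rank $O(\sqrt{\log r})$.

## 6. Conclusions

For Gaussian nominal data, the sparsity of a correction is controlled by the Gaussian measure and the codimension of the target set. For convex targets given by a membership test, an affine hull, and inner and outer balls, the bound is reached in polynomial time with exact feasibility. On semidefinite cones, $\ell_1$ minimization does not reach it.

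For nonconvex targets we obtain approximate feasibility, and the rejection implementation has a cost polynomial in $1/p$. The bounds do not compare the output with the optimum of an individual instance, and the constants have not been optimized. We leave open whether the factor $\sqrt{\log r}$ can be removed for convex subsets of $\mathbb S^r$.
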